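# Exact Gaussian Process Inference with Log-Concave Likelihoods in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned iterative solvers let Gaussian process (GP) regression avoid factoring the kernel matrix. We prove that the same is possible for log-concave likelihoods, without a Laplace or variational approximation. For every kernel matrix $K$ and prior covariance $K+\sigma^2I$, the posterior can be sampled to total variation error $\varepsilon$ in $\tilde O(n^2\sqrt\rho)$ time and $\tilde O(n)$ memory, where $\rho=1+\operatorname{tr}K/(n\sigma^2)$. The dependence on $\varepsilon$ is polylogarithmic. We assume no eigenvalue decay, no bound on the input dimension, no smoothness of the likelihood and no warm start. In particular, probit and logistic classification with any bounded kernel take $\tilde O(n^2)$ time, and the exponent of $n$ cannot be improved. The result follows from a transfer theorem: a chain of preconditioners built for regression also accelerates sampling under every such likelihood. Costs are counted in real arithmetic, with one-dimensional integrals and quantiles as primitives.

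## 1 Introduction

For a long time, exact inference with a Gaussian process meant a Cholesky decomposition. Gardner, Pleiss, Bindel, Weinberger and Wilson [1] argued that it need not. Their Blackbox Matrix-Matrix (BBMM) method uses only products with the kernel matrix, each costing $O(n^2)$, and a low-rank preconditioner keeps the number of products small.

Their case for quadratic-time inference has two limits. The convergence theorem covers univariate RBF kernels, and non-Gaussian likelihoods are handled by variational approximation. For linear solves, randomized methods remove the first limit [2]. The second is harder, because a classification posterior is not determined by a linear system. Its curvature can be large in one region and negligible in another, so no single linear change of variables makes it well conditioned.

This paper removes both limits. The contributions are as follows.

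1. We construct a *reflector*, a Markov transition that acts like reflection through the mean, and show that reflectors can be nested to any depth with no loss in their constants (Theorem 1).

2. We deduce that preconditioning transfers from regression to log-concave likelihoods (Theorem 2). The number of kernel products is governed by the square root of the *preconditioned* condition number. This applies to the pivoted Cholesky preconditioner of [1] and to recursive chains.

3. We obtain an $\tilde O(n^2\sqrt\rho)$ sampler for every kernel (Theorem 3). Up to logarithms, this is the cost of one regression solve by accelerated coordinate descent [2]. Predictions, gradient estimates and the marginal likelihood follow from it.

## 2 Related Work

**Inference with non-Gaussian likelihoods.** Iterative solvers have been applied to the Laplace approximation [3, 4], which does not converge to the posterior as the solves improve. Elliptical slice sampling [5] targets the posterior, but needs a prior draw at each step. For probit models, Ascolani and Zanella [6], building on [7], prove that data augmentation mixes in $\tilde O(1+\|K\|)$ steps after a factorization. They also show that this dependence is essentially tight for that chain. A bounded kernel can have $\|K\|$ of order $n$. We know of no earlier bound, valid for all bounded kernels, that is below the cost of factoring $K$.

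**Accelerated sampling.** Square-root dependence on the condition number is known for Gaussian targets [8] and for continuous-time dynamics [9–11]. The samplers of [12, 13] use $\tilde O(\sqrt\kappa\,n^{1/4})$ gradients from a warm start. A dimension-free ballistic Gibbs sampler is proposed in [14], and [15] gives $n^{o(1)}$ gradient queries at fixed conditioning. Acceleration alone still leaves $n^{5/2}$ work in our setting. Our contribution is the preconditioned, multilevel result.

**Borrowed techniques.** Quantile reflection is a classical form of overrelaxation; see Neal [16]. Chen, Chewi, Lu and Zhang [12] run an inner dynamics for half a period to preserve outer momentum, which is the closest precedent for our reflector. Lemma 2 is a discrete, two-center analogue of the Wasserstein estimates in [9, 11]. The entropy decomposition in Appendix A.3 is a form of stochastic localization [17]. Multilevel updates and multiple time steps have a long history in Monte Carlo [18, 19].

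**Recursive preconditioning** is well established for linear systems [20, 21]. Our Lemma 3 combines standard Nyström estimates [22, 23] with randomized Gauss–Seidel [24].

## 3 Background

**Notation.** $K\succeq0$ is the $n\times n$ kernel matrix, $\sigma>0$, and $\widehat K=K+\sigma^2I$. The letter $C$ denotes absolute constants.

**The model.** Let $f$ be a zero-mean GP and let $z_i=f(x_i)+\mathcal N(0,\sigma^2)$. Observation $i$ has likelihood $h_i(z_i)$, where $h_i:\mathbb R\to[0,1]$ is log-concave and is not almost everywhere zero. With $h(z)=\prod_ih_i(z_i)$, the posterior is
$$\nu(dz)=Z^{-1}h(z)\,\mathcal N(z;0,\widehat K)\,dz .$$
Put $\ell_0=-\log\mathbb E\,h(z)$ for $z\sim\mathcal N(0,\sigma^2I/2)$. For probit classification, $\ell_0=n\log2$. The symbol $\tilde O$ hides powers of $\log(n\rho(2+\ell_0)/\varepsilon)$, where $0<\varepsilon<1/2$. In Section 4 and the proofs we rescale $z$ so that $\sigma^2=2$.

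**Cost model.** Real arithmetic operations, kernel evaluations and scalar random draws have unit cost. So do evaluating $\int_{-\infty}^ah_i(z)\mathcal N(z;c,s)\,dz$ and inverting it in $a$. For probit models these reduce to the normal distribution function and its inverse.

**Standard inequalities.** For relative entropy we use the chain rule, joint convexity, data processing, Pinsker's inequality, and the variational bound $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^\phi$. We also use the following results.

- *Talagrand* [25]. There is a coupling of $x\sim\mu$ and $x'\sim\mathcal N(0,\Sigma)$ with $\mathbb E(x-x')^\top\Sigma^{-1}(x-x')\le2\,\mathrm{KL}(\mu\|\mathcal N(0,\Sigma))$.
- *Prékopa and Brascamp–Lieb* [26]. Marginals of log-concave functions are log-concave. If a density is $\mathcal N(c,\Sigma)$ times a log-concave function, then $\operatorname{Var}\phi\le\mathbb E\nabla\phi^\top\Sigma\nabla\phi$.
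- *Caffarelli* [27]. For such a density on $\mathbb R$ with $\Sigma=1$, the increasing map that carries $\mathcal N(0,1)$ to it is 1-Lipschitz.
- *Matrix Bernstein* [28]. Let $X_l$ be independent, centered, symmetric $n\times n$ matrices with $\|X_l\|\le a$ and $\|\sum\mathbb EX_l^2\|\le v$. Then $\Pr(\|\sum X_l\|\ge t)\le2n\exp(-t^2/(2v+2at/3))$.

## 4 Posterior sampling through nested reflections

The plan is to write the prior as a sum of independent Gaussian terms. Expensive terms will move rarely and cheap terms often.

**Levels.** Let $\widehat K=A_0+\dots+A_J$ with $A_j\succ0$ and $A_J=I$. Suppose $A_j\preceq\beta_jA_{j+1}$, where $\beta_j\ge1$. Write $|v|_j^2=v^\top A_j^{-1}v$. For a center $c$ and $\alpha\ge1$, define
$$\pi_j^{c,\alpha}(f_j,\dots,f_J)\propto\exp\Big(-\frac\alpha2|f_j-c|_j^2-\frac12\sum_{i>j}|f_i-f_{i-1}|_i^2\Big)h(f_J),$$
and put $\pi_j^c=\pi_j^{c,1}$. Given $f_j=x$, the remaining blocks have law $\pi_{j+1}^x$. Under $\pi_0^0$, the block $f_J$ has law $\nu$. Let $W_j$ denote the quadratic Wasserstein distance between $f_j$-marginals, in the norm $|\cdot|_j$.

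**Required operations.** Each level needs two families of Markov kernels on $(f_j,\dots,f_J)$. Both must preserve $\pi_j^c$.

A *mixer* $\mathsf S_j^c$ reduces relative entropy to $\pi_j^c$ by at least half.

A *reflector* $\mathsf R_j^c$ satisfies, for every law $\mu$ and every center $c'$,
$$W_j^2(\mu,\pi_j^{c'})+W_j^2(\mu\mathsf R_j^c,\pi_j^{c'})\le2|c-c'|_j^2+16\,\mathrm{KL}(\mu\|\pi_j^c).\tag{1}$$
The coefficient 2 is essential. It says that the first-order errors before and after the transition cancel, as they do for $x\mapsto2c-x$ when $h\equiv1$.

**The last level.** The law $\pi_J^c$ is a product, so an exact draw is a mixer. Let $Q_i(c_i,\cdot)$ be the increasing map that carries $\mathcal N(0,1)$ to its $i$th factor, and let $Q$ act coordinatewise.

**Lemma 1.** *The map $Q(c,u)\mapsto Q(c,-u)$ is a reflector at level $J$.*

**One step at level $j<J$.** Write $x=f_j$, $y=f_{j+1}$ and $w=(f_{j+1},\dots,f_J)$. Put
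$$M=A_jA_{j+1}^{-1},\qquad\beta=\beta_j,\qquad m=\lceil5\sqrt\beta\rceil,\qquad\eta=2\sin\frac\pi{2m}.$$
Then $1/(9\beta)\le\eta^2\le1/(2\beta)$. For $1\le\alpha\le\beta$, let $B=I-\eta^2(\alpha I+M)/4$. A *fresh velocity* is a draw $v\sim\mathcal N(0,B^{-1}A_j)$.

A *$(c,\alpha)$-step* first applies $\mathsf R_{j+1}^x$ to $w$. It then holds $w$ fixed and performs the leapfrog update
$$x\gets x+\tfrac\eta2v,\qquad v\gets v-\eta\big(\alpha(x-c)+M(x-y)\big),\qquad x\gets x+\tfrac\eta2v.\tag{2}$$

**Lemma 2.** *Suppose $\mathsf R_{j+1}$ is a reflector. A $(c,\alpha)$-step preserves $\Pi=\pi_j^{c,\alpha}\otimes\mathcal N(0,B^{-1}A_j)$. Iterate it from a law of finite relative entropy to $\Pi$, fix any $c'$, and set*
$$d_t=W_j^2(\operatorname{law}(x_t),\pi_j^{c',\alpha}),\qquad D_t=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(w_t,v_t\mid x_t)\,\big\|\,\Pi(\cdot\mid x_t)\big).$$
*Then, for $t\ge1$,*
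$$d_{t+1}-2d_t+d_{t-1}\le-\alpha\eta^2\big(d_t-|c-c'|_j^2\big)+8\eta^2D_t.\tag{3}$$

**The reflector $\mathsf R_j^c$.** Draw a fresh velocity, take $m$ steps with parameters $(c,1)$, and discard the velocity.

**The mixer $\mathsf S_j^c$.** Let $\mathcal A$ be the set of powers of two in $[1,\beta]$. There are $q=|\mathcal A|+2$ moves.

- **I.** Apply $\mathsf S_{j+1}^x$ to $w$.
- **II.** With $\alpha=1$ and a fresh velocity, perform (2) once, without reflecting.
- **III$_\alpha$**, for $\alpha\in\mathcal A$. Draw $b\sim\mathcal N((\alpha-1)x,(\alpha-1)A_j)$ and a fresh velocity. Choose $t$ uniformly from $\{1,\dots,m_\alpha\}$, where $m_\alpha=\lceil\pi/(\eta\sqrt\alpha)\rceil$. Take $t$ steps with parameters $((c+b)/\alpha,\alpha)$, and then perform move I.

The mixer performs $2400q$ moves, chosen independently and uniformly. Auxiliary variables are discarded after each move.

**Theorem 1 (Nesting).** *If $\mathsf R_{j+1}$ is a reflector and $\mathsf S_{j+1}$ is a mixer, then $\mathsf R_j$ is a reflector and $\mathsf S_j$ is a mixer. Each uses, in expectation, $O(\sqrt{\beta_j})$ products with $M$ and calls to level $j+1$, together with $O(\log2\beta_j)$ Gaussian draws.*

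Lemmas 1 and 2 and Theorem 1 are proved in Appendix A.

### 4.1 Preconditioning

The next theorem takes the levels from a chain of preconditioners. It accesses every matrix through products alone.

**Theorem 2 (Transfer of preconditioners).** *Let $P_0=K+I,\ P_1,\dots,P_J=I$ be symmetric matrices with*
$$I\preceq P_j\preceq P_0,\qquad\tfrac12P_{j+1}\preceq P_j\preceq\kappa_jP_{j+1}\qquad(0\le j<J),$$
*for known $\kappa_j\ge1$. Put*
$$N=\frac{n(2+\ell_0)}\varepsilon\prod_{j<J}(2\kappa_j),\qquad t_j=(C\log N)^{2j+3}\sqrt{\kappa_0\cdots\kappa_j}.$$
*Then $\nu$ can be sampled to total variation error $\varepsilon$ using, in expectation, at most $t_j$ products with $P_j$ for each $j<J$ and $O(nt_{J-1})$ other operations. The working memory is $O(nJ)$.*

**A preconditioner for every kernel.** We need an approximation to $I+K/\lambda$ whose cost falls as $\lambda$ grows. Let $T=\operatorname{tr}K$.

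**Lemma 3.** *Let $0<\lambda<T$, $0<\delta<1$, $\Lambda=10\log(4n/\delta)$ and $k=\lceil\Lambda T/\lambda\rceil$. There is a random symmetric operator $P$ that can be set up and applied in $O(nk+k^2\log(k/\delta))$ time and $O(n+k\log(k/\delta))$ memory. With probability at least $1-\delta$, it satisfies $P\succeq I$ and*
$$\tfrac12(I+K/\lambda)\preceq P\preceq I+K/\lambda.\tag{4}$$

Multiplying $\lambda$ by $r$ makes a level about $r$ times cheaper, while Theorem 2 visits it only about $\sqrt r$ times more often. The total cost is therefore a geometric series.

**Theorem 3 (Nearly quadratic exact inference).** *For every $K\succeq0$, every $\sigma>0$ and all likelihoods as in Section 3, the posterior can be sampled to total variation error $\varepsilon$ in $\tilde O(n^2\sqrt\rho)$ expected time and $\tilde O(n)$ memory.*

**Proposition 1.** *For some absolute $\varepsilon>0$, any such sampler needs $\Omega(n^2)$ expected kernel evaluations, even for probit classification with $K_{ii}=1$.*

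Theorem 2 is proved in Appendix B, and the other three statements in Appendix C.

## 5 Models and inference terms

**Probit and ordinal classification** are the cases where $\sigma=1$ and $h_i$ is the indicator of an interval. The noise is part of the link, so $K$ may be singular and no jitter is added. If $k(x,x)=O(1)$, sampling takes $\tilde O(n^2)$ time. Theorem 3 also covers box-truncated Gaussians, and Poisson, Laplace and quantile likelihoods with latent noise $\sigma^2$.

**Logistic classification** has no explicit noise term, but one can be extracted from the link $s(x)=1/(1+e^{-x})$.

**Lemma 4.** *For all sufficiently small $\tau>0$ there is a log-concave $g:\mathbb R\to(0,1)$ such that*
$$\left|\frac{(g*\mathcal N(0,\tau))(x)}{s(x)}-1\right|\le Ce^{-1/(4\tau)}\qquad\text{for all }x.$$

Take $\sigma^2=\tau=1/(4\log(Cn/\varepsilon))$ and $h_i(z)=g(\pm z)$, according to the label. The joint likelihood of $f$ changes by a uniform factor $1\pm O(\varepsilon)$. Hence its posterior changes by $O(\varepsilon)$ in total variation. For bounded kernels the cost is again $\tilde O(n^2)$, using the scalar primitives for $g$.

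**The pivoted Cholesky preconditioner** $\widehat P=L_kL_k^\top+\sigma^2I$ of [1] satisfies $\sigma^2I\preceq\widehat P\preceq\widehat K$. Suppose $\widehat K\preceq\kappa_P\widehat P$ and $\widehat K\preceq\kappa\sigma^2I$. Apply Theorem 2 with $J=2$ and $P_1=\widehat P/\sigma^2$. A sample then costs $\tilde O(\sqrt{\kappa_P})$ kernel products and $\tilde O(nk\sqrt{\kappa_P\kappa})$ other operations. Thus every condition number bound for this preconditioner now applies to log-concave likelihoods.

**Predictions and training.** Given $z$, the process $f$ is a GP regression posterior with targets $z$. Posterior predictions therefore reduce to sampling $z$ and performing regression. Differentiating under the integral gives, for a kernel hyperparameter $\theta$,
$$\partial_\theta\log Z=\tfrac12\mathbb E_\nu\big[z^\top\widehat K^{-1}(\partial_\theta\widehat K)\widehat K^{-1}z\big]-\tfrac12\operatorname{tr}\big(\widehat K^{-1}\partial_\theta\widehat K\big).\tag{5}$$
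This is the regression gradient with sampled targets. It can be estimated from one sample, one probe vector and two solves, each costing $\tilde O(n^2\sqrt\rho)$ by Theorem 3 and [2].

**Corollary 1.** *Let $V=n\rho+\ell_0$. For every integer $t\ge1$, one can estimate $\log Z$ to within $\tilde O(V/t+\sqrt{V/t})$, with probability at least $3/4$, in $\tilde O(tn^2\sqrt\rho)$ expected time. Here $\tilde O$ also hides powers of $\log t$.*

For classification with a bounded kernel, an error of $\gamma\in[1/n,1]$ per data point costs $\tilde O(n^2/\gamma)$. Lemma 4 and Corollary 1 are proved in Appendix D.

## 6 Discussion

**Conjugacy is not needed.** Quadratic-time inference without a factorization extends from Gaussian likelihoods to log-concave ones. The preconditioners depend only on the prior. The likelihood enters only at the last level, one coordinate at a time.

**Limitations.** These are complexity results with large constants, and we report no experiments. Rounding errors, including errors in the scalar quantiles, are not analyzed. General likelihoods require $\sigma>0$. We prove optimality in $n$ but not in $\rho$.

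# Supplementary Information

## A Analysis of the nested sampler

We may assume that all initial relative entropies are finite. Second moments are then finite as well. Conditional optimal couplings are chosen measurably. For a variable $a$ with a primed counterpart, write $\Delta a=a-a'$.

### A.1 Proof of Lemma 1

The map preserves $\pi_J^c$ because $u\mapsto-u$ preserves $\mathcal N(0,I)$.

Consider one coordinate, with density $p_c(z)\propto h_i(z)e^{-(z-c)^2/2}$. This density is positive and continuous inside its support, so $Q$ is $C^1$. Let $U$ be standard normal with density $\varphi$. Differentiating $\int_{-\infty}^{Q(c,u)}p_c=\Pr(U\le u)$ gives
$$\partial_uQ=\frac{\varphi(u)}{p_c(Q)},\qquad\partial_cQ=\frac{\operatorname{Cov}(Q(c,U),\mathbf 1_{U>u})}{p_c(Q)}.$$
By Caffarelli's theorem, both $Q(c,U)$ and $U-Q(c,U)$ are nondecreasing in $U$. The covariance therefore lies between $0$ and $\operatorname{Cov}(U,\mathbf 1_{U>u})=\varphi(u)$. Hence
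$$0\le\partial_cQ\le\partial_uQ\le1.$$
Integrating along segments, we obtain
$$Q(c,\pm u)-Q(c',\pm u')=a_\pm\Delta c\pm b_\pm\Delta u,\qquad0\le a_\pm\le b_\pm\le1.$$

For one choice of sign, the square is at most $(|\Delta c|+|\Delta u|)^2$. For the other, it equals $(a|\Delta c|-b|\Delta u|)^2$. This is convex in $(a,b)$, and checking the vertices $(0,0),(0,1),(1,1)$ bounds it by $(|\Delta c|-|\Delta u|)^2+|\Delta u|^2$. The two squares thus sum to at most $2|\Delta c|^2+3|\Delta u|^2$.

Now let $Q(c,u)\sim\mu$ in $\mathbb R^n$. The relative entropy of $u$ to $\mathcal N(0,I)$ equals $\mathrm{KL}(\mu\|\pi_J^c)$. Talagrand's inequality gives $u'\sim\mathcal N(0,I)$ with $\mathbb E|\Delta u|^2\le2\,\mathrm{KL}(\mu\|\pi_J^c)$. Both vectors $Q(c',\pm u')$ have law $\pi_J^{c'}$. Summing over coordinates proves (1). ∎

### A.2 Proof of Lemma 2

For the rest of Appendix A, use coordinates in which $A_j=I$. Then $M$ is symmetric, $0\prec M\preceq\beta I$, and $|a|_{j+1}^2=a^\top Ma=:|a|_M^2$. Put $H=\alpha I+M$. Note that $\tfrac34I\preceq B\preceq I$.

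**Invariance.** The reflection preserves the conditional law of $w$. For fixed $w$, the potential is quadratic in $x$ with Hessian $H$. The map (2) is a composition of shears, so it preserves volume.

Consider an eigendirection of $H$ with eigenvalue $\omega$, and put the origin at the minimizer. Let $\bar x$ be the intermediate position and $(x_1,v_1)$ the output. Then
$$x_1-x=\tfrac\eta2(v+v_1),\qquad\tfrac12(x_1+x)=\bar x+\tfrac\eta4(v_1-v),\qquad v_1-v=-\eta\omega\bar x.$$
It follows that $\omega(x_1^2-x^2)=-(1-\eta^2\omega/4)(v_1^2-v^2)$. So the potential plus $v^\top Bv/2$ is conserved, and $\Pi$ is invariant.

**Coupling.** Let $(x,v,y_-)$ be the values at time $t$, and let $y_+$ be the value of $y$ after the next reflection. Set $F_c(x,y)=\alpha(x-c)+M(x-y)$. Expanding (2), and using its time reversibility, gives
$$x_{t\pm1}=x\pm\eta Bv-\tfrac{\eta^2}2F_c(x,y_\pm).$$

Construct primed variables in three stages, using new randomness at each.

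1. Given $x$, draw $x'$ from an optimal coupling with the first marginal of $\pi_j^{c',\alpha}$. Thus $\mathbb E|\Delta x|^2=d_t$.
2. Given $(x,v)$, draw $v'$ from Talagrand's coupling of $\operatorname{law}(v\mid x)$ with $\mathcal N(0,B^{-1})$.
3. Given $(x,v,x',v')$, couple each $y_\pm$ optimally to a variable $y'_\pm$ whose conditional law is the first marginal of $\pi_{j+1}^{x'}$.

The velocity $v'$ is independent of $x'$. Hence each triple $(x',\pm v',y'_\pm)$ has the stationary law for center $c'$. By invariance, both vectors
$$x'_\pm=x'\pm\eta Bv'-\tfrac{\eta^2}2F_{c'}(x',y'_\pm)$$
have the law of $x'$. With $\Delta x_\pm=x_{t\pm1}-x'_\pm$, we get $d_{t\pm1}\le\mathbb E|\Delta x_\pm|^2$.

Use the chain rule to split $D_t=D^v+D^w$ into the contributions of $v$ given $x$, and of $w$ given $(x,v)$. Conditioning also on $(x',v')$ does not change the law of $w$. Stage 2, and (1) with centers $x$ and $x'$, give
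$$\mathbb E|B\Delta v|^2\le2D^v,\qquad\mathbb E\big(|\Delta y_+|_M^2+|\Delta y_-|_M^2-2|\Delta x|_M^2\big)\le16D^w.\tag{6}$$

**The second difference.** Let $G_\pm=\alpha(\Delta x-\Delta c)+M(\Delta x-\Delta y_\pm)$. The terms $\pm2\eta\langle\Delta x,B\Delta v\rangle$ cancel, so
$$\sum_\pm|\Delta x_\pm|^2-2|\Delta x|^2\le4\eta^2|B\Delta v|^2+\sum_\pm\Big(\tfrac{\eta^4}2|G_\pm|^2-\eta^2\langle\Delta x,G_\pm\rangle\Big).$$
Set $r_\pm=\alpha|\Delta x-\Delta c|^2+|\Delta x-\Delta y_\pm|_M^2$. Polarization gives
$$2\langle\Delta x,G_\pm\rangle=\alpha(|\Delta x|^2-|\Delta c|^2)+|\Delta x|_M^2-|\Delta y_\pm|_M^2+r_\pm.$$
Also $|G_\pm|^2\le2\beta r_\pm\le r_\pm/\eta^2$. The terms in $r_\pm$ cancel, leaving the upper bound
$$\eta^2\Big[-\alpha(|\Delta x|^2-|\Delta c|^2)+\tfrac12\Big(\sum_\pm|\Delta y_\pm|_M^2-2|\Delta x|_M^2\Big)+4|B\Delta v|^2\Big].$$
Taking expectations and using (6) proves (3). ∎

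### A.3 Proof of Theorem 1

For an integer $p\ge2$, $\theta=\pi/p$, and any sequence $a_t$, collecting coefficients shows that
$$\sum_{t=1}^{p-1}\sin(t\theta)\,(a_{t+1}-2a_t\cos\theta+a_{t-1})=(a_0+a_p)\sin\theta.\tag{7}$$

**The reflector.** Invariance follows from Lemma 2. Take $\alpha=1$, $p=m$ and $a_t=d_t-|c-c'|^2$. Then $2-\eta^2=2\cos\theta$. Data processing gives $D_t\le\mathrm{KL}(\mu\|\pi_j^c)$. Moreover,
$$\eta^2\sum_{t=1}^{m-1}\sin(t\theta)=4\sin^2(\theta/2)\cot(\theta/2)=2\sin\theta.$$
By (3) and (7), $a_0+a_m\le16\,\mathrm{KL}(\mu\|\pi_j^c)$. This is (1), with the same constants as at level $j+1$.

**Changing the center.** At any level $i$,
$$\mathrm{KL}(\mu\|\pi_i^{c'})\le2\,\mathrm{KL}(\mu\|\pi_i^c)+|c-c'|_i^2.\tag{8}$$
Indeed, $\pi_i^c$ is an exponential family in $c$. Its log-partition function $\psi$ has Hessian at most $A_i^{-1}$, by Prékopa and Brascamp–Lieb. The variational bound gives
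$$\mathbb E_\mu\log\frac{d\pi_i^c}{d\pi_i^{c'}}\le\mathrm{KL}(\mu\|\pi_i^c)+\psi(2c-c')-2\psi(c)+\psi(c').$$
The second difference of $\psi$ is at most $|c-c'|_i^2$, which proves (8).

**The mixer.** Put $\pi=\pi_j^c$, $D=\mathrm{KL}(\mu\|\pi)$ and $D_{\rm in}=\mathbb E_\mu\mathrm{KL}(\mu(\cdot\mid x)\|\pi_{j+1}^x)$. We show that each move preserves $\pi$, and bound the decreases $\gamma_{\rm I},\gamma_{\rm II},\gamma_\alpha\ge0$ in relative entropy.

*Move I* preserves $\pi$ and has $\gamma_{\rm I}\ge D_{\rm in}/2$, by the chain rule.

*Move III$_\alpha$.* Conditioning $\pi$ on $b$ gives $\pi_b=\pi_j^{(c+b)/\alpha,\alpha}$, so the move preserves $\pi$. Let $\mu_b$ be the corresponding conditional law under $\mu$, and define
$$V_\alpha=\mathbb E_\mu W_j^2(\mu_b,\pi_b).$$
Given $b$, apply Lemma 2 with both centers equal to $(c+b)/\alpha$. For $\theta=\pi/m_\alpha$ we have
$$2-2\cos\theta\le\alpha\eta^2,\qquad\sin\theta\ge2/m_\alpha,\qquad\alpha\eta^2m_\alpha^2\le(\pi+2^{-1/2})^2<15.$$
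Since $d_t\ge0$, equations (3) and (7) give
$$\frac1{m_\alpha}\sum_{t=1}^{m_\alpha}D_t\ge\frac{d_0}{4\eta^2m_\alpha^2}\ge\frac{\alpha d_0}{60}.$$
The steps do not increase relative entropy. Discarding $v$ and performing move I then removes at least $D_t/2$. Averaging over $t$, and applying the chain rule in $b$, gives $\gamma_\alpha\ge\alpha V_\alpha/120$.

*Move II* is a Gibbs update. To see this, let $H=I+M$ and $\Gamma=2\eta^{-2}I-H\succ0$, and observe $o\sim\mathcal N(\Gamma x,\Gamma)$. Under $\pi$,
$$x\mid o,w\ \sim\ \mathcal N\big(\tfrac{\eta^2}2(c+My+o),\ \tfrac{\eta^2}2I\big).$$
Drawing $o$ and resampling $x$ produces a Gaussian with mean $x-\frac{\eta^2}2F_c(x,y)$ and covariance $\frac{\eta^2}2I+\frac{\eta^4}4\Gamma=\eta^2B$. This is exactly move II. Write $\mathcal I(\cdot)$ for the relative entropy between the laws of a variable under $\mu$ and under $\pi$. Then $\gamma_{\rm II}\ge D-\mathcal I(o,w)$.

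*Combining the moves.* Set $b_1=0$ and $b_{2\alpha}=b_\alpha+\alpha x+\sqrt\alpha\,\zeta_\alpha$, with independent standard Gaussians $\zeta_\alpha$. Given $x$, the variable $b_\alpha$ has the law used in move III$_\alpha$.

Given $b_\alpha$, couple the two conditional laws of $x$ optimally. Joint convexity and the chain rule give
$$\mathcal I(b_{2\alpha})\le\mathcal I(b_\alpha)+\tfrac\alpha2V_\alpha.$$
Let $\bar\alpha=\max\mathcal A>\beta/2$, and apply the same argument to $(o,w)$ given $b_{\bar\alpha}$. The observation $o$ contributes at most $\frac12\mathbb E\,\Delta x^\top\Gamma\Delta x\le9\beta V_{\bar\alpha}$. By (8), the block $w$ contributes at most $2D_{\rm in}+\beta V_{\bar\alpha}$. Therefore
$$\mathcal I(o,w)\le2D_{\rm in}+20\sum_{\alpha\in\mathcal A}\alpha V_\alpha,$$
and so
$$D\le\gamma_{\rm II}+4\gamma_{\rm I}+2400\sum_{\alpha\in\mathcal A}\gamma_\alpha.$$
By convexity, a uniformly chosen move contracts relative entropy by the factor $1-1/(2400q)$. After $2400q$ moves the factor is at most $1/e$.

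**Cost.** Each move is chosen 2400 times in expectation. We have $m=O(\sqrt\beta)$, $\sum_\alpha m_\alpha=O(\sqrt\beta)$ and $q=O(\log2\beta)$. This gives the stated counts. ∎

## B Runtime analysis: proof of Theorem 2

**Choosing the levels.** Set
$$A_J=I,\qquad A_j=2^{-j-1}P_j\quad(1\le j<J),\qquad A_0=P_0-\sum_{j=1}^{J-1}A_j.$$
Then $\sum_jA_j=\widehat K$ and $P_0/2\preceq A_0\preceq P_0$. The spectrum of $A_jA_{j+1}^{-1}$ lies in a known interval whose endpoints have ratio at most $2\kappa_j$ and whose upper endpoint is at most $4\kappa_j$.

**Removing the inverses.** An inexact solve inside (2) would destroy invariance. We instead construct nearby covariances $\tilde A_j$ for which the required products are exact. Let $\delta$ be a sufficiently small fixed power of $1/N$. Starting from $X_J=\tilde A_J=I$, define
$$X_j=p_j(X_{j+1}A_j)X_{j+1},\qquad M_j=\tilde A_{j+1}X_{j+1}A_jX_{j+1},\qquad\tilde A_j=M_j\tilde A_{j+1}.$$
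Here $p_j$ is the Chebyshev approximation to $1/t$ with relative error $\delta$, on the interval above widened by a factor of two at each end. Its degree is $O(\sqrt{\kappa_j}\log N)$.

By induction, $X_j$ is symmetric and $(1-\delta)A_j^{-1}\preceq X_j\preceq(1+\delta)A_j^{-1}$. With $U_j=\tilde A_{j+1}X_{j+1}$, we have $\tilde A_j=U_jA_jU_j^\top\succ0$. The identity $M_j=\tilde A_j\tilde A_{j+1}^{-1}$ holds exactly.

Let $e_j=\|A_j^{-1/2}\tilde A_jA_j^{-1/2}-I\|$. In the operator norm induced by $A_{j+1}^{-1}$, the matrix $U_j$ is within $2(e_{j+1}+\delta)$ of $I$. Passing to the norm induced by $A_j^{-1}$ costs a factor of at most $\sqrt{2\kappa_j}$. Thus
$$e_j\le C\sqrt{\kappa_j}\,(e_{j+1}+\delta)$$
whenever the right side is at most one. Since $2^J\le N$, we get $\bar e:=\max_je_j\le\delta N^C$. We run Theorem 1 on the matrices $\tilde A_j$, with $\beta_j=12\kappa_j$.

**The change in the posterior.** Let $\ell(c)=-\log\int h(z)\mathcal N(z;c,I)\,dz$. Then $\ell(0)=\ell_0$. The Hessian of $\ell$ is $I$ minus a covariance matrix, so it is at most $I$.

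For a prior covariance $\Sigma\succeq I$, write $\nu_\Sigma$ and $Z_\Sigma$ for the posterior and its normalizer. With $c\sim\mathcal N(0,\Sigma-I)$, Jensen's inequality gives
$$\log(1/Z_\Sigma)\le\mathbb E\,\ell(c)\le\ell_0+\tfrac12\operatorname{tr}\Sigma.\tag{9}$$
Since $h\le1$, the relative entropy of $\nu_\Sigma$ to its prior is at most $\log(1/Z_\Sigma)$. The variational bound with $\phi=z^\top\Sigma^{-1}z/4$ gives
$$\mathbb E_{\nu_\Sigma}z^\top\Sigma^{-1}z\le4\log(1/Z_\Sigma)+2n.\tag{10}$$
Take $\Sigma=\sum_j\tilde A_j$, which is within a factor $1\pm\bar e$ of $\widehat K$. By (9) and (10),
$$\mathrm{KL}(\nu\|\nu_\Sigma)+\mathrm{KL}(\nu_\Sigma\|\nu)=\tfrac12(\mathbb E_\nu-\mathbb E_{\nu_\Sigma})\big[z^\top(\Sigma^{-1}-\widehat K^{-1})z\big]\le C\bar eN.$$
For small enough $\delta$, the two posteriors are within $\varepsilon/3$ in total variation.

**Initialization.** Draw $f_0,\dots,f_{J-1}$ from the prior, and then draw $f_J\sim\pi_J^{f_{J-1}}$. The relative entropy of this law to $\pi_0^0$ is $\log Z_\Sigma+\mathbb E\,\ell(f_{J-1})\le CN$, by (9). After $O(\log N)$ calls to $\mathsf S_0^0$, the block $f_J$ is within $\varepsilon/3$ of $\nu_\Sigma$.

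**Gaussian draws.** If $\zeta\sim\mathcal N(0,\tilde A_{j+1})$, then $g(M_j)\zeta$ has covariance $g(M_j)^2\tilde A_{j+1}$. The centered draws needed at level $j$ correspond to
$$g(t)=\sqrt t\qquad\text{and}\qquad g(t)=\sqrt t\,\big(1-\eta^2(\alpha+t)/4\big)^{-1/2}.$$
Both have polynomial approximations of relative error $\delta$ and degree $O(\sqrt{\kappa_j}\log N)$. For $\sqrt t$, use Chebyshev approximation on an interval of ratio $O(\kappa_j)$. For the other factor, use its power series, since $\eta^2(\alpha+t)/4\le1/4$.

Each such replacement changes a Gaussian law by $O(\sqrt n\,\delta)$ in total variation. These centered draws are independent of the state. By Theorem 1, the expected number of replacements is at most $N^C$. Coupling them one at a time adds an error of at most $\varepsilon/3$.

**Counting products.** Call any of the following a level-$j$ operation: a product with $X_j$ or $\tilde A_j$, a Gaussian draw at level $j$, or a call to $\mathsf R_j$ or $\mathsf S_j$.

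A product with $M_j$ uses one product with $A_j$ and three level-$(j+1)$ operations. Hence each level-$j$ operation uses, in expectation, $O(\sqrt{\kappa_j}\log^2N)$ products with $A_j$, vector operations and level-$(j+1)$ operations. A level-$J$ operation costs $O(n)$.

The schedule does not depend on the state, so these expectations multiply. Starting from $O(\log N)$ operations at level zero gives the bounds $t_j$. Each level of the recursion stores $O(1)$ vectors. ∎

## C The preconditioner chain

### C.1 Proof of Lemma 3

Draw $i_1,\dots,i_k$ independently with probabilities $K_{ii}/T$. Let $\Psi$ have the unit columns $\psi_l=K^{1/2}e_{i_l}/\sqrt{K_{i_li_l}}$, so that $\mathbb E\,\Psi\Psi^\top=(k/T)K$.

Put $W=(k/T)K+\Lambda I$. Apply matrix Bernstein to the centered versions of $W^{-1/2}\psi_l\psi_l^\top W^{-1/2}$, with $a=v=1/\Lambda$ and $t=1/2$. Except with probability $2ne^{-3\Lambda/28}\le\delta/2$,
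$$(k/T)K\preceq2\Psi\Psi^\top+\Lambda I,\qquad\text{and hence}\qquad K\preceq\lambda(I+\Psi\Psi^\top).$$
Let $G=K^{1/2}\Psi$ and $F=I+\Psi^\top\Psi$. Each entry of $G$ or $F$ takes $O(1)$ kernel evaluations, so no square root of $K$ is computed. Woodbury's identity gives
$$0\preceq K-GF^{-1}G^\top=K^{1/2}(I+\Psi\Psi^\top)^{-1}K^{1/2}\preceq\lambda I.\tag{11}$$

It remains to approximate $F^{-1}$. The matrix $F$ has diagonal 2, and $F\succeq I$. Fix $s=\lceil2k\log(18k/\delta)\rceil$ independent uniform indices. Starting from $x=0$, perform the updates $x\gets x+e_i(b-Fx)_i/2$ in that order. This defines a linear map $b\mapsto Y_0b$ costing $O(ks)$.

The matrix $I-F^{1/2}Y_0F^{1/2}$ is a product of $s$ independent orthogonal projectors, each with mean $I-F/(2k)$. Its expected squared Frobenius norm is therefore at most $ke^{-s/(2k)}$. By Markov's inequality, its norm is at most $1/3$ except with probability $\delta/2$.

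Reversing the order of the updates applies $Y_0^\top$. Thus $Y=\frac38(Y_0+Y_0^\top)$ satisfies $\frac12F^{-1}\preceq Y\preceq F^{-1}$. By (11), the operator $P=I+GYG^\top/\lambda$ has the required properties. Only the indices need to be stored. ∎

### C.2 Proof of Theorem 3

Let $N_0=n\rho(2+\ell_0)/\varepsilon$ and $r=C'\log^4N_0$, for a large constant $C'$. Use Lemma 3 with $\delta=\varepsilon/(2n)$, and set
$$\lambda_0=1,\qquad\lambda_j=\rho\Lambda r^{j-1}\quad(j\ge1).$$
Let $J\ge1$ be the first index with $\lambda_J\ge T$. Since $T\le2n\rho$, we have $r^{J-1}\le rn$.

Take $P_0=K+I$ and $P_J=I$. For $1\le j<J$, take $P_j$ from Lemma 3 with $\lambda=\lambda_j$. With probability at least $1-\varepsilon/2$, inequality (4) holds at every level, including $0$ and $J$. Theorem 2 then applies with accuracy $\varepsilon/2$ and
$$\kappa_0=2\rho\Lambda,\qquad\kappa_j=2r\quad(j\ge1).$$

Here $\log N=O(\log N_0+\log r)$. For large $C'$ we therefore have $(C\log N)^2\sqrt{2r}\le r/2$. It follows that $t_0=\tilde O(\sqrt\rho)$ and $t_j\le t_0(r/2)^j$.

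A product with $P_0$ costs $O(n^2)$. For $j\ge1$, the sample size in Lemma 3 is at most $4n/r^{j-1}$, so a product with $P_j$ costs $\tilde O(n^2/r^{j-1})$. The products cost
$$\tilde O\Big(t_0\,r\,n^2\sum_{j\ge0}2^{-j}\Big)=\tilde O(n^2\sqrt\rho)$$
in total. The remaining work is $O(nt_{J-1})=O(t_0rn^2)$. Kernel entries are recomputed when needed, so the memory is $\tilde O(n)$. ∎

### C.3 Proof of Proposition 1

Let all labels be positive. Compare $K=I$ with $K=I+e_ie_j^\top+e_je_i^\top$, for $i\ne j$. The pair $(z_i,z_j)$ is a Gaussian restricted to the positive quadrant, with correlation parameter $0$ in the first case and $1/2$ in the second. These laws are at an absolute total variation distance $\varepsilon_1>0$.

The outputs of a sampler with error $\varepsilon_1/4$ must therefore differ by at least $\varepsilon_1/2$ on the two inputs. With shared randomness, the two runs agree until entry $(i,j)$ or $(j,i)$ is read. On input $I$, each pair is thus read with probability at least $\varepsilon_1/2$. Sum over pairs. ∎

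## D Proofs for Section 5

### D.1 Proof of Lemma 4

Let $b\sim\mathcal N(0,\tau)$ be conditioned on $|b|\le1$, and set $g(x)=\mathbb E\operatorname{Re}s(x+ib)$. With $t=e^x$ and $a=\cos b\in[1/2,1]$,
$$\operatorname{Re}s(x+ib)=\frac{t^2+at}{t^2+2at+1}=s(x)\big(1+(1-a)R_a(t)\big),\qquad R_a(t)=\frac{t-1}{t^2+2at+1}.$$
In particular $0<g<1$.

**Log-concavity.** We have $|R_a|\le1$. The second derivative of $R_a(e^x)$ is $tR_a'+t^2R_a''$, which is $O(\min(t,1/t))$ uniformly in $a$. Also $\mathbb E(1-a)\le\tau/2$. Since $(\log s)''=-t/(1+t)^2$,
$$(\log g)''\le-(1-C\tau)\frac t{(1+t)^2}\le0.$$

**Accuracy.** Let $\zeta$ have independent $\mathcal N(0,\tau)$ real and imaginary parts. Then
$$(g*\mathcal N(0,\tau))(x)=\mathbb E\big[s(x+\zeta)\,\big|\,|\operatorname{Im}\zeta|\le1\big].$$
By the mean value property, the conditional mean on the disc $|\zeta|\le1$ is $s(x)$. The complement of the disc has probability $e^{-1/(2\tau)}$. On the strip, $|s(x+\zeta)|\le\sqrt2\,s(x)e^{|\operatorname{Re}\zeta|}$. Cauchy–Schwarz bounds the remaining contribution by $Cs(x)e^{-1/(4\tau)}$. ∎

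### D.2 Proof of Corollary 1

For $u\le0$, let $\Sigma_u=e^uK+2I$ and $\phi(u)=\log Z_{\Sigma_u}$. Write $z=e^{u/2}K^{1/2}\xi+\sqrt2\,\xi'$, with standard Gaussian priors on $\xi$ and $\xi'$. Differentiating the prior density of $e^{u/2}\xi$ twice gives
$$\phi''(u)=\operatorname{Var}(|\xi|^2/2)-\mathbb E|\xi|^2/2,$$
where the moments are taken under the posterior. The argument for (10) gives $\mathbb E|\xi|^2=O(V)$. By Brascamp–Lieb, $|\phi''|=O(V)$.

Estimate $\phi'(u)$ by (5), using one posterior sample and one Gaussian trace probe. In the coordinates $\Sigma_u^{-1/2}z$, the matrix of the quadratic form lies between $0$ and $I$. By Brascamp–Lieb and (10), that form has variance $O(V)$. The probe contributes variance $O(n)$.

For the endpoint, let $\bar\ell(c)=-\log\mathbb E\,h(c+\sqrt2\,\xi')$. This function is convex and nonnegative, with Hessian at most $I/2$. Hence $|\nabla\bar\ell(0)|^2\le\bar\ell(0)=O(V)$. Jensen's inequality and the tangent bound give
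$$-\tfrac14e^u\operatorname{tr}K\le\phi(u)+\bar\ell(0)\le\tfrac12e^u\|K\|\,\bar\ell(0).$$
Thus $\phi(-U)$ is within $1/t$ of $-\bar\ell(0)$ for some $U=O(\log(2tV))$. The value $\bar\ell(0)$ requires only $n$ scalar integrals.

Integrate the estimates of $\phi'$ over $[-U,0]$ by the midpoint rule, with independent samples at $t$ nodes. The bias is $O(U^2V/t)$ and the standard deviation is $O(U\sqrt{V/t})$. Draw each sample by Theorem 3 with error $1/(100t)$, and perform the solves to inverse-polynomial accuracy. Chebyshev's inequality completes the proof. ∎
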